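\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\cS}{{\cal S}}

\begin{document}

\title{Rigidity of the sequential motif profile of natural visibility graphs\\ for analytic chaotic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sequential motifs of a natural visibility graph (VG) depend on the values of a time series and not only on their ranking, and their frequencies can be computed from the underlying dynamics. Here we solve the inverse problem for a broad class of noise-free, real-analytic chaotic systems. We prove that two systems in this class have the same VG motifs of all sizes if and only if they generate the same set of time series, up to scale and offset. The class contains every topologically mixing analytic interval map with any nonconstant analytic observable. It also contains compact homoclinic classes of analytic diffeomorphisms and of sampled analytic flows in any dimension, under an aperiodicity condition and a condition on the maxima of the observable. In particular, among mixing analytic interval maps, the list of forbidden motifs or the VG of a single dense orbit determines the map up to an affine change of variable. Analyticity cannot be replaced by smoothness: there are $C^\infty$ maps, not affinely conjugate to the fully chaotic logistic map, which share its motif profiles of every size.
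\end{abstract}

\maketitle

\section{Introduction}

Turning a time series into a graph has become a common first step in signal analysis \cite{small,donner}. The graph is then used in place of the signal to describe and classify it. This practice raises a basic question: which dynamical systems can still be told apart once only the graph is kept?

For the natural and horizontal visibility graphs (VG and HVG) \cite{vg,hvg}, Iacovacci and Lacasa introduced sequential motifs, the subgraphs spanned by consecutive nodes \cite{IL1}. They then showed how to compute the frequencies of the VG motifs of size four from the dynamics \cite{IL2}. They stressed that HVG motifs, like ordinal patterns \cite{BP}, register only the ranking of the data, whereas VG motifs respond to the values themselves. How much of this metric information survives was left open. Later work related HVGs to symbolic dynamics \cite{LJ} and showed that the degree sequence of a canonical HVG determines the graph \cite{LL}. The closest inverse results concern other representations. Delay coordinates of a generic observable embed the state space \cite{takens}, and recurrences determine a system up to topological conjugacy under suitable assumptions \cite{RT}. We know of no earlier result that recovers deterministic dynamics from visibility graphs.

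In this paper we show that, for a broad class of real-analytic chaotic systems, the motifs determine the whole set of time series up to scale and offset. This set contains the delay reconstruction of the attractor in every dimension. The class includes all mixing analytic interval maps and, under conditions stated in Section II, attractors of H\'enon type, Anosov maps and sampled flows. The frequencies of the motifs are not needed: it is enough to know which motifs occur. The result is not a consequence of the graph encoding the data. We show that the VG of the logistic map is completely insensitive to the data on an open interval of values.

The proof has three steps. A chaotic orbit can arrange its own peaks into a ruler, whose graph measures the heights of later record values. A Noetherian argument then passes from the records to all the data, and a dimension count fixes the scale. Treating a visibility graph with equally spaced vertices as a system of linear inequalities goes back to \cite{AE}. Chain conditions and dimension counts have been used for observability and identifiability by Sontag \cite{son1,son2}. The concatenation of homoclinic orbits is classical \cite{KH,FH}.

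Section II fixes the definitions and the families of systems. Section III states and proves the rigidity theorems and verifies their hypotheses for each family. Section IV compares analytic with smooth dynamics, and Section V concludes.

\section{Visibility graphs and sequential motifs}

The VG of a sequence $(x_t)$ has one node for each time $t$. Nodes $i<j$ are linked when every datum between them lies strictly below the chord from $(i,x_i)$ to $(j,x_j)$. A \emph{motif of size $n$} is the subgraph on $n$ consecutive nodes, kept in their order. It depends only on those $n$ data. The graph is unchanged by
\begin{equation}
x_t\longmapsto \alpha x_t+\beta+\tau t,\qquad \alpha>0,
\label{eq:sym}
\end{equation}
and we call two sequences \emph{equivalent} if they are related in this way.

\subsection{Motifs of a dynamical system}

An \emph{analytic system} $\cS=(M,T,\Lambda,\phi)$ consists of a real-analytic manifold or compact interval $M$, real-analytic maps $T:M\to M$ and $\phi:M\to\mathbb R$, and a nonempty compact set $\Lambda=T(\Lambda)$. On an interval, analytic functions are required to extend analytically across the endpoints. The set of time series of $\cS$ is
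\[
X=\{(\phi(p_t))_{t\in\mathbb Z}:\ p_t\in\Lambda,\ p_{t+1}=Tp_t\}.
\]
It is shift invariant and compact for pointwise convergence. We write $\phi_{\max}=\max_\Lambda\phi$, and $\Lambda_{\max}$ for the set of points of $\Lambda$ where this value is attained. Primes refer to a second system $\cS'$, whose dimension may be different.

The motifs of $\cS$ are those of the series in $X$. All other motifs are \emph{forbidden} for $\cS$. Given an invariant probability measure $\mu$, the \emph{motif profile} $Z^n$ lists the probability of each motif of size $n$ \cite{IL2}.

We write $\cS\preceq\cS'$ if, for a dense set of $p\in\Lambda$, every motif of the series $(\phi(T^tp))_{t\ge0}$ is a motif of $\cS'$. This holds in each of the following situations:
\begin{itemize}
\item every motif of $\cS$ is a motif of $\cS'$;
\item the same is true of the motifs of one dense forward orbit;
\item the same is true of the motifs that have positive probability for some $\mu$ with support $\Lambda$.
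\end{itemize}
For the last case, note that there are countably many motifs, so almost every point produces only motifs of positive probability.

\subsection{Three families of chaotic systems}

Let $P$ be a hyperbolic periodic orbit of period $r$ of a diffeomorphism or a flow, parametrized by time as $\pi(s)$. Its \emph{homoclinic class} is the closure of the transverse intersections of its stable and unstable manifolds. We assume that the class is compact and different from $P$. A homoclinic orbit is asymptotic to $\pi(s+\theta^-)$ in the past and to $\pi(s+\theta^+)$ in the future. We call $\theta^\pm$ its \emph{phases} and $\theta^+-\theta^-$ its \emph{lag}, all modulo $r$. We consider the following analytic systems.
\begin{itemize}
\item[(F1)] $T$ is a topologically mixing map of a compact interval $M=\Lambda$, and $\phi$ is not constant.
\item[(F2)] $T$ is a diffeomorphism and $\Lambda$ is the homoclinic class of $P$. The periods of the orbits homoclinically related to $P$ have greatest common divisor one. Either $\Lambda_{\max}$ is finite, or $\dim M=2$ and $P\cap\Lambda_{\max}=\emptyset$.
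\item[(F3)] $T$ is the time-one map of a complete analytic flow and $\Lambda$ is the homoclinic class of a closed orbit $P$. The set $\Lambda_{\max}$ is finite and disjoint from $P$. Some transverse homoclinic orbit avoids $\Lambda_{\max}$ and has a lag that is an irrational multiple of $r$.
\end{itemize}

Uniform hyperbolicity is not required, and $\phi$ need not give an embedding. For $\Lambda\subset\mathbb R^d$, almost every linear observable has a single maximum point, because the support function of $\Lambda$ is differentiable almost everywhere.

Family (F2) contains the mixing analytic Anosov maps and hyperbolic attractors, whenever $\Lambda_{\max}$ is finite. It also contains the Benedicks--Carleson attractors \cite{BC} of the H\'enon map $(x,y)\mapsto(1-ax^2+y,bx)$, observed through $\phi=x$. These attractors are homoclinic classes of a fixed point \cite{cao}. The unstable eigenvalue there is negative and its eigenvector is not vertical. Hence homoclinic orbits pass on both sides of the fixed point, which is therefore not in $\Lambda_{\max}$.

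\section{Theory for the inverse problem}

We first isolate the properties that the proofs use. Put
\[
u_t=\phi\circ T^{t+2}-2\phi\circ T^{t+1}+\phi\circ T^t,\qquad t\ge0.
\]
We call $\cS$ a \emph{gluing system} if there are a level $b<\phi_{\max}$ and a dense, shift invariant subset of $X$, whose members we call \emph{pulses}, with the following properties.
\begin{itemize}
\item[(G1)] Every pulse $e$ has $e_t<b$ for all but finitely many $t$. Its \emph{height} $\sup_te_t$ is less than $\phi_{\max}$.
\item[(G2)] Let $e^1,\dots,e^m$ be pulses that are below $b$ for $|t|>w$, and let $\eta>0$. Suppose that the gaps between the integers $n_1<\dots<n_m$ exceed a threshold depending only on these data. Then some pulse $x$ satisfies $|x_{n_j+t}-e^j_t|<\eta$ for all $j$ and all $|t|\le w$, and is below $b$ at all other times.
\item[(G3)] For a dense set of $p\in\Lambda$, no tangent vector $v$ at $p$ satisfies $du_t(p)v=u_t(p)$ for all $t\ge0$.
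\end{itemize}
The first two properties say that excursions from a low background can be placed at will. The third says that no infinitesimal change of state merely amplifies the signal. We will prove in Section III\,E that they hold in all three families.

\begin{proposition}\label{p:fam}
Every system in (F1), (F2) or (F3) is a gluing system.
\end{proposition}

Our main result is the following.

\begin{theorem}\label{t:main}
Let $\cS$ and $\cS'$ be gluing systems, for instance any two systems from (F1)--(F3). Then $\cS\preceq\cS'$ and $\cS'\preceq\cS$ if and only if
\[
X=\alpha X'+\beta\qquad\text{for some }\alpha>0,\ \beta\in\mathbb R.
\]
In particular, this equality holds if the two systems have the same forbidden motifs, or the same profiles $Z^n$ for all $n$ with respect to fully supported measures, or dense forward orbits with the same VG.
\end{theorem}

Suppose in addition that each state is determined by its forward series, as in Takens' theorem. Then Theorem \ref{t:main} gives a homeomorphism $\Psi:\Lambda\to\Lambda'$ with $\Psi\circ T=T'\circ\Psi$ and $\phi=\alpha\,\phi'\circ\Psi+\beta$.

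Theorem \ref{t:main} rests on a one-sided statement, in which the second system is arbitrary.

\begin{theorem}\label{t:one}
Let $\cS$ be a gluing system and let $\cS'$ be any analytic system with $\cS\preceq\cS'$. Then every series in $X$ is a pointwise limit of sequences equivalent to series in $X'$.
\end{theorem}

Constant parameters may be included among the state variables of $\cS'$. So a compact analytic family of models either reproduces the signal in the sense of Theorem \ref{t:one}, or there is one motif of $\cS$ that is forbidden for all its members at once. For interval maps observed directly ($\phi(x)=x$) we obtain a sharper statement.

\begin{theorem}\label{t:int}
Let $f$ and $g$ be topologically mixing analytic maps of compact intervals that are not conjugate by an increasing affine map. Let $\mu$ be a fully supported invariant probability measure of $f$. Then some motif has positive probability for $(f,\mu)$ and is forbidden for $g$.
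\end{theorem}

We record three consequences of (G1) and (G2). First, the heights of pulses approach $\phi_{\max}$ without reaching it, so there is no highest pulse. Second, the shift on $X$ is topologically transitive, so by Baire's theorem some series has a dense shift orbit. Third, writing $(\nabla x)_t=x_{t+2}-2x_{t+1}+x_t$,
\begin{equation}
\nabla e\ \text{ is not 2-periodic if $e$ is a pulse of height greater than }b.
\label{eq:star}
\end{equation}
Indeed, a bounded sequence with 2-periodic second difference is itself 2-periodic, which contradicts (G1).

We use two results from analytic geometry.
\begin{itemize}
\item[(N)] The ring of germs of real-analytic functions on a closed cube is Noetherian \cite{frisch}. Covering a compact set by finitely many coordinate cubes gives the following. For any analytic functions $g_0,g_1,\dots$ there are $m$ and constants $C_j$ such that $|g_j|\le C_j\sum_{i\le m}|g_i|$ on that set, for every $j$.
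\item[(O)] The globally subanalytic sets form an o-minimal structure \cite{DM}. We call them \emph{definable}. They include the graphs of analytic functions on closed cubes, and are stable under Boolean operations, projections and closure. Definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable surjection onto an interval has a piecewise $C^1$ section. Definable maps with finite fibres preserve dimension, and $\dim(\overline S\setminus S)<\dim S$ for nonempty definable $S$.
\end{itemize}

\subsection{From links to inequalities}

Let $I,H,J$ be disjoint blocks of consecutive nodes, with $H$ between $I$ and $J$. Let $[I,J]$ be the smallest block containing $I$ and $J$. For a given sequence we say that
\begin{itemize}
\item $I$ \emph{sees} $J$ if some line passes strictly below a datum of $I$ and a datum of $J$, and strictly above all data between the two blocks;
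\item $H$ \emph{separates} $I$ from $J$ if some line passes strictly below a datum of $H$ and strictly above all data of $[I,J]\setminus H$.
\end{itemize}
Both conditions are open.

\begin{lemma}\label{l:link}
Let $x$ and $y$ have the same VG on $[I,J]$.

(a) If $I$ sees $J$ in $x$, there are $i\in I$ and $j\in J$ such that all data of $y$ between $i$ and $j$ lie strictly below the chord of $y$ joining them.

(b) If $H$ separates $I$ from $J$ in $x$, there is $h\in H$ such that $y_h$ lies on or above every chord of $y$ joining two nodes of $[I,J]$ on opposite sides of $h$.
\end{lemma}

\pf Two nodes are linked if they lie on or above a line and all data between them lie strictly below it. For (a), take the innermost nodes of $I$ and $J$ that lie on or above the given line. They are linked in $x$, hence in $y$.

For (b), let $\ell$ be the given line and let $h$ maximize $x-\ell$ on $[I,J]$. Then $h\in H$, and no link within $[I,J]$ passes over $h$. Suppose that $y_h$ lies strictly below one of the chords. The nearest nodes to $h$ on either side that lie on or above this chord are then linked, a contradiction. \eop

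\subsection{A ruler made of peaks}

Let $\cS$ be a gluing system. Fix four pulses with heights $b<h_1<h_2<h_3<h_4$. A time $k$ is a \emph{record} of a pulse $z$ if $z_k>h_4$ and $z_k>z_t$ for all $t<k$. By (G1) we then have $\sup_{t<k}z_t<z_k$.

\begin{proposition}\label{p:ruler}
Let $K$ be a nonempty finite set of records of a pulse $z$, and let $\epsilon>0$. There are a finite time interval $\Omega\supset K$ and a nonempty open set $O\subset X$, defined by conditions on the data in $\Omega$, with the following property. Any real sequence with the same VG on $\Omega$ as a member of $O$ is equivalent to a sequence $y$ with $|y_k-z_k|<\epsilon$ for all $k\in K$.
\end{proposition}

The idea is that of a pinhole camera. Looking into the past, each record casts the shadow of a peak $A$ on a row of lower peaks, and the graph shows where the shadow ends. Four further peaks certify that the row is almost straight.

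\medskip
\pf \emph{Construction.} Choose units so that $h_3=0$ and $h_4=1$. Then $b<h_1<h_2<0$ and $z_k>1$. For a large number $L$, we measure distance into the past by $s=-t/L$. The line from $(0,z_k)$ through $(1,1)$ reaches height zero at the point $s_k>1$ given by
\[
z_k=(1-1/s_k)^{-1}.
\]
The $s_k$ are distinct. Choose $\delta\in(0,1)$ so that the intervals $[s_k-\delta,s_k+\delta]$ are disjoint and lie in $(1,\infty)$. Put $s_C=1+\max_k s_k$. Choose $s_D>s_C$ so that the segment from $(1,1)$ to $(s_D,h_1)$ is positive on $[1,s_C]$. Finally take $R>s_D$ and put
\[
\kappa=\frac{1-h_1}{h_2-h_1}>1,\qquad \rho=\frac{s_D}{R-s_D}.
\]
By taking first $\delta$ small and then $R$ large, we arrange that the numbers
\begin{equation}
\Big(1-\frac1{s_k+\delta}\Big)^{-1}\quad\text{and}\quad(1+\rho)\Big(1-\frac1{s_k-\delta}\Big)^{-1}
\label{eq:bounds}
\end{equation}
are within $\epsilon/2$ of $z_k$ for every $k\in K$.

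\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{lcccccc}
Block & $A$ & $B_k^\pm$ & $C$ & $D$ & $E$ & $F$\\
Position $s$ & $1$ & $s_k\pm\delta$ & $s_C$ & $s_D$ & $R$ & $\kappa R$\\
Height & $1$ & $0$ & $0$ & $h_1$ & $h_2$ & $1$
\end{tabular}
\end{ruledtabular}
\caption{The peaks of the ruler.}
\label{tab:peaks}
\end{table}

Take $w$ such that $K\subset[-w,w]$ and such that $z$ and the four pulses are below $b$ for $|t|>w$. Use (G2), with precision $\eta$, to place $z$ at time $0$ and pulses of the heights in Table \ref{tab:peaks} at the times $-\lfloor sL\rfloor$. Each pulse occupies a block of $2w+1$ nodes. Let $\Omega$ be the smallest interval containing all the blocks, and let $B$ be the block $B_k^\pm$ nearest to $A$.

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{clll}
Label & Relation & Line through & Slightly\\
1 & $A$ separates $\{k\}$ from $B_k^-$ & $(0,z_k)$, $(s_k-\delta,0)$ & raised\\
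2 & $\{k\}$ sees $B_k^+$ & $(0,z_k)$, $(s_k+\delta,0)$ & lowered\\
3 & $C$ separates $B$ from $E$ & $(s_C,0)$, $(R,h_2/2)$ & lowered\\
4 & $E$ separates $D$ from $F$ & $(s_D,h_1)$, $(\kappa R,1)$ & raised\\
5 & $A$ sees $D$ & $(1,1)$, $(s_D,h_1)$ & lowered\\
6 & $B_k^-$ sees $F$ & $(s_k-\delta,0)$, $(\kappa R,1)$ & lowered
\end{tabular}
\end{ruledtabular}
\caption{The relations satisfied by the ruler, for every $k\in K$, and the lines that establish them.}
\label{tab:rel}
\end{table}

We check the relations of Table \ref{tab:rel}. On the relevant ranges all six lines have height at least $h_1>b$, so data outside the blocks play no role.
\begin{itemize}
\item At $s=1$, line 1 is below height $1$ and line 2 is above it. Both are positive before their second defining point, and the data of $z$ before time $k$ are below $z_k$ by a fixed margin.
\item Line 3 is positive before $s_C$ and is above $h_2$ up to $R$.
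\item At $s=R$, line 4 has height $h_1+(1-h_1)\frac{R-s_D}{\kappa R-s_D}<h_1+\frac{1-h_1}{\kappa}=h_2$.
\item Lines 5 and 6 are positive at all intermediate peaks, whose heights are at most zero.
\end{itemize}
These margins do not depend on $\eta$ or $L$, and the blocks have width $O(1/L)$ in the coordinate $s$. So we may fix the small vertical displacements of the lines, then $\eta$, and all relations hold for every large $L$. Let $O$ be the set of series in $X$ that satisfy them.

\emph{Reading the ruler.} Let $y$ have the same VG on $\Omega$ as a member of $O$. Let $\mathsf c\in C$ and $\mathsf e\in E$ be the nodes given by Lemma \ref{l:link}(b) for relations 3 and 4. Subtract a linear function of time so that $y_{\mathsf c}=y_{\mathsf e}=0$. Applying relation 3 to the chords that end at $\mathsf e$ gives
\begin{equation}
y_t\le0\quad\text{for every node $t$ of every block }B_k^\pm.
\label{eq:screen}
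\end{equation}
Let $\mathsf a\in A$, $\mathsf d\in D$ be the nodes given by relation 5. For a fixed $k$, let $\mathsf b\in B_k^-$, $\mathsf f\in F$ be those given by relation 6. Relations 6, 4 and 5 give, respectively,
\[
-y_{\mathsf b}<y_{\mathsf f}\frac{|\mathsf b-\mathsf c|}{|\mathsf c-\mathsf f|},\qquad
y_{\mathsf f}\le-y_{\mathsf d}\frac{|\mathsf e-\mathsf f|}{|\mathsf d-\mathsf e|},\qquad
-y_{\mathsf d}<y_{\mathsf a}\frac{|\mathsf c-\mathsf d|}{|\mathsf a-\mathsf c|}.
\]
Together with (\ref{eq:screen}) these force $y_{\mathsf a}>0$. Rescale $y$ so that $\max_Ay=1$. Since $|\mathsf b-\mathsf c|<|\mathsf a-\mathsf c|$ and $|\mathsf e-\mathsf f|<|\mathsf c-\mathsf f|$, we obtain, for large $L$,
\[
-y_{\mathsf b}<\frac{|\mathsf c-\mathsf d|}{|\mathsf d-\mathsf e|}<\rho .
\]

By relation 1, some node of $A$ lies on or above the chord from $k$ to $\mathsf b$. Hence $1\ge(1-\theta)y_k-\rho$, where $\theta=1/(s_k-\delta)+O(1/L)$.

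By relation 2, every node of $A$ lies below a chord from $k$ to a node of $B_k^+$. Using (\ref{eq:screen}) we get $1<(1-\theta')y_k$, where $\theta'=1/(s_k+\delta)+O(1/L)$.

Thus $y_k$ lies between the two numbers in (\ref{eq:bounds}), up to an error $O(1/L)$ that does not depend on $y$. The normalization of $y$ was the same for all $k$. Taking $L$ large completes the proof. \eop

\subsection{From the records to all the data}

Most data are not records, and the ruler cannot measure them. We recover them by using the fact that any late time is a record of some orbit.

\medskip
\noindent\emph{Proof of Theorem \ref{t:one}.} Let $z$ be a pulse with a finite set of records $K$. Use (G2) to glue to it any other pulse $e$ at a late time $n$. If the precision is high enough, the elements of $K$ remain records. If moreover $e$ has height greater than $h_4$ and than that of $z$, and first attains it at time $0$, then $n$ is a record too. This works for all large $n$.

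In this way we obtain a pulse $z$ with three records $0\le k_0<k_1<k_2$ at which the data are not collinear. Indeed, we may keep $z_{k_1}-z_{k_0}$ above a fixed positive number while taking $k_2$ arbitrarily large, and $z$ is bounded. Fix $k_0,k_1,k_2$, and let $\Delta(z)\neq0$ be the determinant with rows $(1,k_i,z_{k_i})$.

Call a finite set $K\subset\mathbb Z_{\ge0}$ containing $k_0,k_1,k_2$ a \emph{ladder} if it consists of records of some pulse $z$ with $\Delta(z)\ne0$. Call such a $z$ a \emph{witness} for $K$. By the first paragraph, if $K$ is a ladder, then so is $K\cup\{n\}$ for all large $n$.

For two sequences $x,y$ and $t\ge0$ define
\[
W_t(x,y)=\det\begin{pmatrix}
1&k_0&x_{k_0}&y_{k_0}\\
1&k_1&x_{k_1}&y_{k_1}\\
1&k_2&x_{k_2}&y_{k_2}\\
1&t&x_t&y_t
\end{pmatrix}.
\]
For $x\in X$ and $y\in X'$ this is an analytic function of the two states at time $0$. We claim that there are a ladder $K$, a time $n_0$ and constants $C_t$ such that
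\begin{equation}
|W_t(x,y)|\le C_t\sum_{k\in K}|W_k(x,y)|\qquad\text{for all }t\ge n_0,\ x\in X,\ y\in X'.
\label{eq:dom}
\end{equation}
Otherwise every ladder could be extended by a late time $t$ for which no such $C_t$ exists. Repeating this would give a sequence of functions that contradicts (N) on $\Lambda\times\Lambda'$.

Applying (\ref{eq:sym}) to $y$ multiplies every $W_t$ by $\alpha$. So (\ref{eq:dom}) also holds for every $y$ equivalent to a member of $X'$.

Now take any pulse $e$, and any $w$ and $\eta>0$. By gluing, there are $n\ge n_0+w$ and a witness $z$ for $K$ with $|z_{n+t}-e_t|<\eta$ for $|t|\le w$. Apply Proposition \ref{p:ruler} to $z$ and $K$ with $\epsilon=1/j$. The set $O$ corresponds to a nonempty open set of states at the first time of $\Omega$. Since $\cS\preceq\cS'$, some member of $O$ has the same VG on $\Omega$ as a member of $X'$. We thus obtain sequences $y^j$, equivalent to members of $X'$, with $y^j_k\to z_k$ for all $k\in K$.

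We have $W_t(z,y^j)=W_t(z,y^j-z)$. This tends to zero for $t\in K$, and hence, by (\ref{eq:dom}), for every $t\ge n_0$. Expanding along the last column gives
\[
W_t(z,y^j-z)=\Delta(z)\,(y^j_t-z_t)+o(1).
\]
Therefore $y^j_t\to z_t$ for every $t\ge n_0$. After a shift by $n$, the sequence $y^j$ is within $2\eta$ of $e$ on $[-w,w]$ for large $j$. Pulses are dense in $X$, so the theorem follows. \eop

\subsection{Fixing the scale}

Theorem \ref{t:one} allows $\cS'$ to imitate $\cS$ by fluctuations of vanishing amplitude. To describe this possibility, put $U=\nabla X$. Let $U_0$ be the set of pointwise limits of $\alpha_j\nabla x^j$, with $x^j\in X$ and $\alpha_j\to\infty$. It is closed, shift invariant, and stable under multiplication by positive numbers. Define $U'$ and $U_0'$ likewise for $\cS'$.

\begin{lemma}\label{l:dich}
Under the assumptions of Theorem \ref{t:one}, either $U\subset U_0'$, or $X\subset\alpha X'+\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$.
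\end{lemma}

\pf Let $x\in X$ have a dense shift orbit. By Theorem \ref{t:one}, $\nabla x=\lim\alpha_j\nabla y^j$ with $y^j\in X'$ and $\alpha_j>0$. If $\alpha_j\to\infty$, then $\nabla x\in U_0'$, and so $U\subset U_0'$.

Otherwise, along a subsequence, $\alpha_j\to\alpha$ and $y^j\to y\in X'$. The bounded sequence $x-\alpha y$ has zero second difference, so it is a constant $\beta$. Also $\alpha>0$, because $x$ is not constant. Taking the closure of the shift orbit gives $X\subset\alpha X'+\beta$. \eop

The next lemma says that a gluing system cannot contain arbitrarily small copies of all its own patterns.

\begin{lemma}\label{l:small}
For a gluing system, $U\not\subset U_0$.
\end{lemma}

\pf Cover $\Lambda$ by finitely many closed coordinate cubes, and let $Q$ be their disjoint union. Apply (N) to the functions $(p,v,c)\mapsto du_t(p)v-c\,u_t(p)$, with $p\in Q$ and $(v,c)$ in a cube centred at the origin. By homogeneity in $(v,c)$, there is $N$ such that, if $du_t(p)v=u_t(p)$ holds for all $t<N$, then it holds for all $t\ge0$. Put
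\[
\mathbf u=(u_0,\dots,u_{N-1}),\qquad Q_0=\{p\in Q:\ \mathbf u(p)\text{ is not in the image of }d\mathbf u(p)\}.
\]
The set $\mathbf u(Q_0)$ is definable and does not contain the origin. It contains $\mathbf u(\Pi)$, where $\Pi$ is the dense set in (G3).

We claim that $\mathbf u(Q_0)$ meets each ray from the origin in a finite set. If not, it contains a segment of a ray. By (O) there is then a $C^1$ arc $p(s)$ in $Q_0$ with $\mathbf u(p(s))=s\xi$ for a fixed vector $\xi$. Differentiating gives $d\mathbf u(p(s))\,(s\dot p(s))=\mathbf u(p(s))$, contrary to the definition of $Q_0$.

Among the definable sets $S$ with $\mathbf u(\Pi)\subset S\subset\mathbf u(Q_0)$, choose one of least dimension. Write it in polar coordinates as $\hat S=\{(|\xi|,\xi/|\xi|):\xi\in S\}$, and define
\[
\Theta=\{\vartheta:\ (0,\vartheta)\in\overline{\hat S}\},\qquad S_1=\{\xi\in S:\ \xi/|\xi|\in\Theta\}.
\]
The set $\{0\}\times\Theta$ lies in $\overline{\hat S}\setminus\hat S$, and the radial projection from $S_1$ to $\Theta$ has finite fibres. By (O), $\dim S_1\le\dim\Theta<\dim S$.

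Suppose that $U\subset U_0$. For $p\in\Pi$ we can write $\mathbf u(p)=\lim\alpha_j\mathbf u(p_j)$ with $p_j\in\Lambda$ and $\alpha_j\to\infty$. The vectors $\mathbf u(p_j)$ tend to zero, and their directions tend to that of $\mathbf u(p)$. They lie in $\overline S$, because $\Pi$ is dense. Hence $\mathbf u(p)\in S_1$. So $S_1$ contains $\mathbf u(\Pi)$, which contradicts the choice of $S$. \eop

\noindent\emph{Proof of Theorem \ref{t:main}.} If $X=\alpha X'+\beta$, the motifs agree by (\ref{eq:sym}).

Conversely, assume $\cS\preceq\cS'$ and $\cS'\preceq\cS$. By Theorem \ref{t:one}, every element of $U'$ is a limit of positive multiples of elements of $U$. If $U\subset U_0'$, it follows that $U'\subset U_0'$, which Lemma \ref{l:small} excludes. Lemma \ref{l:dich} therefore gives $X\subset\alpha X'+\beta$, and by symmetry $X'\subset\alpha'X+\beta'$. With $\lambda=\alpha\alpha'$,
\[
X\subset\alpha X'+\beta\subset\lambda X+\beta''.
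\]
Comparing the ranges of the data gives $\lambda\ge1$. We also have $U\subset\lambda^jU$ for every $j$, so $\lambda>1$ would give $U\subset U_0$. Thus $\lambda=1$. Then $\beta''=0$, because $X$ is bounded, and both inclusions are equalities. \eop

\noindent\emph{Proof of Theorem \ref{t:int}.} Let $\cS$ and $\cS'$ be the systems of $f$ and $g$, and suppose that there is no such motif. Then $\cS\preceq\cS'$. By Proposition \ref{p:fam} we may apply Lemma \ref{l:dich}.

The analytic function $G(y)=g(g(y))-2g(y)+y$ is not identically zero, since $g$ is not the identity. Consider an element $\xi=\lim\alpha_j\nabla y^j$ of $U_0'$. Along a subsequence, $y^j$ converges to a bounded sequence with zero second difference. That sequence is constant, and its value is a fixed point $q$ of $g$.

The function $G\circ g$ vanishes at $q$ to at least the same order as $G$. So $G\circ g=\chi\,G$ near $q$, with $\chi$ analytic. Since $(\nabla y^j)_t=G(y^j_t)$, we get $\xi_{t+1}=\chi(q)\xi_t$ for all $t\in\mathbb Z$. A bounded sequence of this form is 2-periodic. By (\ref{eq:star}), therefore, $U\not\subset U_0'$.

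Hence $X\subset\alpha X'+\beta$. This says that $g$ has an invariant nondegenerate closed subinterval on which it is conjugate to $f$ by an increasing affine map. As $g$ is mixing, that subinterval is its whole domain, a contradiction. \eop

\subsection{Different families of dynamical systems}

We now prove Proposition \ref{p:fam}. In each family we use a periodic orbit $P$ of period $r$ that avoids $\Lambda_{\max}$. For diffeomorphisms and flows, ``homoclinic'' will mean transverse homoclinic to $P$. A homoclinic orbit is \emph{low} if it avoids $\Lambda_{\max}$. We will verify two statements.
\begin{itemize}
\item[(H1)] Fix finitely many homoclinic orbits, an integer $m$ and $\eta>0$. Take at most $m$ time shifts of these orbits, with the future phase of each equal to the past phase of the next. Concatenate them, switching at the midpoints between the shifts. If the shifts are far enough apart, some homoclinic orbit stays within $\eta$ of the concatenation at all times.
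\item[(H2)] The low homoclinic orbits are dense in $\Lambda$. One of them, $\gamma_0$, has a lag whose multiples fill $\mathbb Z/r\mathbb Z$ (for maps) or are dense in $\mathbb R/r\mathbb Z$ (for flows).
\end{itemize}

These imply (G1) and (G2). Choose $b$ with $\sup_{\gamma_0}\phi<b<\phi_{\max}$, and take as pulses the series along low homoclinic orbits. They are dense in $X$, since a finite stretch of a series depends continuously on its first state. Property (G1) is then clear.

For (G2), we match the phases of consecutive pulses by inserting widely spaced copies of $\gamma_0$ between them. For maps, fewer than $r$ copies suffice. For flows, a bounded number of copies reduces the mismatch below any prescribed tolerance. We absorb the remainder by moving the next pulse by at most that tolerance, and proceed from left to right, so the errors do not accumulate. Now apply (H1). For small $\eta$ the resulting orbit is low, and its series is below $b$ outside the prescribed windows.

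\subsubsection{Interval maps}

Periodic points of a mixing interval map are dense \cite{ruette}. For a $C^2$ interval map with non-flat critical points, every periodic orbit of large enough period is hyperbolic repelling \cite{MMS}. By analyticity there are finitely many orbits of each period, so all but finitely many periodic orbits are repelling.

The endpoints, the critical points and $\Lambda_{\max}$ form a finite set, whose forward orbit contains only finitely many periodic orbits. Choose a repelling orbit $P$ disjoint from this forward orbit. Call a two-sided orbit homoclinic if it tends to $P$ in the past and lies on $P$ from some time on. Every such orbit is low, and avoids the endpoints and critical points.

To obtain (H1), follow the last orbit backwards to the last junction. Then continue with the local inverse branches along the preceding orbits. These branches contract near $P$, and only a bounded number of steps are taken away from $P$. The errors at the junctions tend to zero as the gaps grow, so the same holds at all times.

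For (H2), mixing implies that the $n$-th image of any nondegenerate interval contains any given interior point for all large $n$. Fix $p\in P$. Every nondegenerate interval contains an interior point $q$ that is eventually mapped to $p$. For every large $n$, the point $q$ is the $n$-th image of a point close to $p$, and that point has a backward orbit tending to $P$. This gives homoclinic orbits through $q$ with every lag.

It remains to check (G3). The set where all $u_t$ vanish is closed and forward invariant, and by (\ref{eq:star}) it is not all of $\Lambda$. By transitivity it is nowhere dense. So the hyperbolic periodic points $p$ with $u_t(p)\ne0$ for some $t$ are dense. Let such a point have period $n$, and put $\mathsf M=DT^n(p)$. A vector $v$ violating (G3) would satisfy
\[
du_t(p)\,\mathsf M^jv=u_t(p)\ne0\qquad\text{for all }j\ge0.
\]
By the Cayley--Hamilton theorem, $1$ would be an eigenvalue of $\mathsf M$, contrary to hyperbolicity.

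\subsubsection{Diffeomorphisms}

We use the following standard facts for diffeomorphisms and flows \cite{KH,FH,AC}. A homoclinic class is transitive, and the hyperbolic periodic orbits homoclinically related to $P$ are dense in it. Any finite set of homoclinic orbits lies, together with $P$, in a locally maximal hyperbolic set, and such a set has local product structure.

Applying the local product structure at each junction gives (H1). The argument for (G3) is the one just given.

If $\Lambda_{\max}$ is finite, replace $P$ by a homoclinically related orbit that avoids it. The class is unchanged. The condition on the periods implies that $W^u(Tp)$ and $W^s(p)$ meet transversally for $p\in P$ \cite[Section 2.2]{AC}. So some homoclinic orbit has a lag that generates $\mathbb Z/r\mathbb Z$. For (H2) it is now enough to approximate each homoclinic orbit $\gamma$ by low ones with the same lag.

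Concatenating $r$ copies of $\gamma$ gives a homoclinic orbit $\gamma'$ of lag zero. Concatenate $\gamma$ with later and later shifts of $\gamma'$, with precision tending to zero. We obtain infinitely many distinct orbits $\gamma_n$, with the lag of $\gamma$, that converge to $\gamma$ on bounded time intervals. If $\Lambda_{\max}$ is finite, only finitely many orbits meet it, and we are done.

Suppose instead that $\dim M=2$. The stable and unstable manifolds of $P$ are analytic curves, and $\phi<\phi_{\max}$ on $P$. So they meet $\Lambda_{\max}$ in sets that are discrete for their intrinsic topologies. Outside two time windows of fixed length, $\gamma_n$ stays in a neighbourhood of $P$ that avoids $\Lambda_{\max}$.

In the first window, the points of $\gamma_n$ differ from those of $\gamma$. They converge to them within the unstable manifold, because the two orbits are close throughout the past. Hence they avoid $\Lambda_{\max}$ for large $n$. The second window is treated in the same way, using $\gamma'$ and the stable manifold.

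\subsubsection{Sampled flows}

Statement (H1) again follows from the local product structure. Each junction costs a time shift that tends to zero as the gaps grow. The number of junctions is bounded, so no reparametrization of time is needed. The orbit $\gamma_0$ is provided by (F3). Low orbits are dense by the argument just given for finite $\Lambda_{\max}$, now with $\gamma'=\gamma$.

For (G3), consider the union of the flow orbits along which $u_2=u_0$ identically. It is closed and flow invariant, and by (\ref{eq:star}) it is not all of $\Lambda$. So it is nowhere dense, and the hyperbolic closed orbits outside it are dense. Take such an orbit $p(s)$, and put $\psi(s)=u_0(p(s))$. This function is analytic and periodic, and $\psi(s+2)\not\equiv\psi(s)$.

Suppose that $v$ violates (G3) at $p(s)$. Write $v$ as $c$ times the vector field plus a vector $v'$ in the sum of the stable and unstable spaces. Then
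\[
du_t(p(s))\,v'=\psi(s+t)-c\,\psi'(s+t),\qquad t=0,1,2,\dots
\]
By Floquet theory the left side is a finite sum of terms $t^je^{\lambda t}a_{j,\lambda}(t)$, with $\lambda$ real and nonzero and $a_{j,\lambda}$ almost periodic. The right side is almost periodic. A nonzero almost periodic sequence cannot tend to zero, so comparing growth rates shows that both sides vanish. Taking $t=0$ and $t=1$ gives
\[
\psi(s)\psi'(s+1)-\psi(s+1)\psi'(s)=0.
\]
If this held for all $s$, then $\psi(\cdot+1)$ would be a multiple of $\psi$. The factor would be $\pm1$, since both functions have the same supremum norm, and this contradicts the choice of the orbit. By analyticity, only finitely many points of the orbit violate (G3). This completes the proof of Proposition \ref{p:fam}. \eop

\section{Robustness: a comparison between analytic and smooth dynamics}

No analogue of Theorem \ref{t:main} holds for HVG motifs or ordinal patterns, since these are unchanged when $\phi$ is composed with any increasing function. For VG motifs the theorem breaks down as soon as analyticity is weakened to smoothness. This happens already for the deterministic example studied in \cite{IL2}.

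\begin{theorem}\label{t:smooth}
Let $f(x)=4x(1-x)$ and $J=[0.49,0.51]$. The VG of an orbit of $f$ in $[0,1]$ does not change if its data in $J$ are replaced by arbitrary values in $J$.

Consequently, let $h\neq{\rm id}$ be a $C^\infty$ diffeomorphism of $[0,1]$ that is the identity outside $J$. Then $g=h\circ f\circ h^{-1}$ is a mixing $C^\infty$ map that is not conjugate to $f$ by an increasing affine map. It has the same motifs as $f$, and the absolutely continuous invariant measures of $f$ and $g$ have the same profiles $Z^n$ for all $n$.
\end{theorem}

\pf Let $x$ be a finite orbit segment, modified as described. Call a triple $i<k<j$ \emph{tight} if its data lie on a line $\ell$ and no datum in $[i,j]$ lies above $\ell$. Then $0\le\ell\le1$ on $[i,j]$. We claim that no tight triple contains a node with value in $J$. Suppose otherwise, and place that node at time $0$. Note that $f(J)\subset[0.9996,1]$ and $f^{-1}(J)\subset[0.14,0.15]\cup[0.85,0.86]$.

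If $j>0$, then $\ell(1)\ge x_1\ge0.9996$, so $\ell(2)>1$. Hence $j=1$ and $k=0$. But then $\ell(-1)=2x_0-x_1<0.03<x_{-1}$, a contradiction.

If $j=0$, follow the orbit backwards. It takes the left inverse branch for $m\ge0$ steps, and then the right branch, unless the segment ends first. Since $f(x)\ge3x$ on $[0,1/4]$,
\[
x_{-t}\le0.15\cdot3^{1-t}\quad(1\le t\le m),\qquad x_{-m-1}\ge1-0.15\cdot3^{-m}.
\]
None of these data lies in $J$, so none has been modified. If $k=-t$ with $t\le m$, then
\[
\ell(-t-1)=\frac{(t+1)x_{-t}-x_0}{t}\le\frac{0.3-0.49}{t}<0,
\]
which is impossible. Otherwise $i\le-m-2$, and $\ell(-m-1)\ge x_{-m-1}$ gives
\[
\ell(-m-2)\ge1-0.15\cdot3^{-m}+\frac{0.34}{m+1}>1,
\]
which is also impossible. This proves the claim.

Two nonconsecutive nodes are linked exactly when the least clearance of their chord above the intermediate data is positive. If this clearance is nonzero, its sign is stable under small changes of the data. If it is zero, it is attained at a tight triple. By the claim that triple is unaffected by changes of the data in $J$, so the two nodes remain unlinked. The VG is therefore locally constant on the connected set of all modifications, and hence constant.

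The orbits of $g$ are the images under $h$ of the orbits of $f$, and $h$ carries the invariant density of $f$ to that of $g$. This gives the equality of motifs and profiles. Finally, $g=h\circ f$ on $f^{-1}(J)$, so $g\ne f$, and the only increasing affine bijection of $[0,1]$ is the identity. \eop

The theorem also shows that the graph does not determine the trajectory. The orbits of $1/2-\epsilon$ and $1/2+\epsilon$ have the same VG for $0<\epsilon\le0.01$.

\section{Conclusions}

Natural visibility motifs were proposed in \cite{IL2} as a symbolization that is sensitive to the values of the data. We have determined the exact extent of this sensitivity for the analytic chaotic systems of families (F1)--(F3). Within these families, the forbidden motifs fix the set of time series up to scale and offset, which no visibility graph can detect. For mixing analytic interval maps they fix the equation of motion up to a change of units. For smooth maps this is false, even when all motif frequencies are known.

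These are uniqueness theorems for noise-free data, and they use motifs of unbounded size. The motifs in the proof are long, and we give no bound on the length of series needed to observe them. We determine the set of series, and do not claim that the profile identifies an arbitrary invariant measure on it. For flows, we have not verified the lag condition in (F3) for any particular equation. Quantitative versions of Theorem \ref{t:main}, and the effect of measurement noise on it, remain open.

\end{document}
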